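# A Short Proof of the PatchGuard Certificate via Minimization over Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

PatchGuard defends image classifiers against adversarial patches by masking, for each class, the feature window that carries the most evidence. Its main theorem says that an image passing a certain test is classified correctly under every patch attack. The original proof distinguishes four outcomes of the detector and then asserts, without argument, that erasing evidence is the best attack on the true class. In this paper, we write the masked score as a *minimum over masks* and obtain both score bounds in a few lines. At the default detection threshold $T=0$, the proof is a single chain of inequalities. We also show that the printed theorem needs two qualifications: ties must be handled, and for every $T\in(0,1)$ the printed test can certify an image that a patch defeats. Our proof covers all $T\in[0,1)$ after one term is added to the test. This term changes nothing at $T=0$, and it makes the true-class bound exact when features are unbounded.

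## 1 Introduction

An adversarial patch overwrites a small region of an image in order to change a classifier's decision [1]. Since adaptive attackers have broken heuristic countermeasures [2], much attention has gone to defenses that come with a proof. PatchGuard, by Xiang, Bhagoji, Sehwag and Mittal [7], is a prominent example. It uses small receptive fields to confine the corruption to one window of features, and it aggregates the features by *robust masking*.

The guarantee [7, Theorem 1] compares an upper bound on each wrong class with a lower bound on the true class. For the upper bound, [7] asks whether the detected window equals the corrupted one, misses it, partly overlaps it, or is absent, and tracks the evidence in each resulting region. The lower bound rests on an unproved claim about the attacker's best strategy.

### 1.1 Contributions

**Insight: Masking Is Minimization.** Deleting the window with the most evidence leaves the least evidence behind, so the masked score is a minimum. To bound a minimum from above, one candidate suffices, and we try the corrupted window. To bound it from below, we compare candidates term by term. Neither step requires knowing which window the detector selects.

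**Scope of the Result.** The statement printed in [7] cannot be proved word for word, because it is false for $T>0$ and overlooks ties. Our results are the following.

1. We prove the theorem for all $T\in[0,1)$, all upper clipping bounds, and the unchanged defense and threat model (Section 4). At $T=0$, the setting of the main experiments in [7], the test is the printed one. For $T>0$ it has one additional term.
2. We show that the printed test fails for each $T\in(0,1)$, and that no larger true-class bound than ours is valid for unbounded features (Section 5). These results justify the correction and are not used in the proof.
3. We obtain the refinement for oversized masks [7, Lemma 2] with no further case analysis (Section 6).

## 2 Problem Formulation

This section recalls the setting of [7], using sets in place of binary tensors.

### 2.1 Image Classification Model

Let $\mathcal Y$ be the finite label set and $G$ the finite grid of feature cells. For an image $\mathbf x$ and a class $l$, an extractor returns a real map $\mathcal F(\mathbf x,l)$ on $G$. Clipping each entry to $[0,c_h]$, where $0<c_h\le\infty$, gives the *evidence map* $u_l$. We write $u'_l$ for the evidence map of an attacked image $\mathbf x'$. For any map $a:G\to[0,\infty)$ and $A\subseteq G$, put $a(A)=\sum_{g\in A}a(g)$.

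### 2.2 Attack Formulation

The set $\mathcal A(\mathbf x)$ consists of the images that differ from $\mathbf x$ only inside one square of side at most $\mathtt p$. The attacker chooses its position and content. If the receptive fields have side $\mathtt r$ and stride $\mathtt s$, let $\mathcal W$ be the family of sliding windows in $G$ of side

$$\lceil(\mathtt p+\mathtt r-1)/\mathtt s\rceil. \tag{1}$$

We use only one property of this choice, which Appendix A verifies.

**Locality.** For each $\mathbf x'\in\mathcal A(\mathbf x)$ there is a window $w\in\mathcal W$ such that $u'_l=u_l$ outside $w$ for every class $l$.

### 2.3 Defense Formulation

A defense is *robust* at an image $\mathbf x$ with label $y$ if it outputs $y$ on all of $\mathcal A(\mathbf x)$. A certification test must establish this from the clean evidence maps alone.

## 3 Robust Masking

Fix a threshold $T\in[0,1)$. The defense of [7] is as follows.

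> **Algorithm 1: Robust masking**
>
> 1. For a map $a$, choose $v\in\mathcal W$ maximizing $a(v)$. Let $\mathrm{Detect}(a)=v$ if $a(v)>T\,a(G)$, and $\mathrm{Detect}(a)=\varnothing$ otherwise.
> 2. Define the score $S(a)=a(G\setminus\mathrm{Detect}(a))$.
> 3. Output a class whose evidence map has the largest score.

We have cleared the denominator in the threshold test. This only settles the quotient $0/0$ for the zero map, whose score is $0$ under any mask.

**The score as a minimum.** Call a mask $v$ *admissible for $a$* if $v=\varnothing$, or if $v\in\mathcal W$ and $a(v)>T\,a(G)$. The detector returns a heaviest admissible mask. Hence

$$S(a)=\min_{v\text{ admissible for }a}a(G\setminus v). \tag{2}$$

## 4 Provable Robustness Analysis

In this section, we bound the score under arbitrary corruption of one window and then deduce the theorem. For a window $w$, let $a^w$ denote $a$ with its entries in $w$ set to zero. Define

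$$U_w(a)=\frac{a(G\setminus w)}{1-T},\qquad
L_w(a)=\min\Big\{S(a^w),\ \min_{v\in\mathcal W,\ v\cap w\ne\varnothing}a^w(G\setminus v)\Big\}.$$

**Lemma 1.** *If two nonnegative maps $a$ and $a'$ agree outside $w\in\mathcal W$, then $L_w(a)\le S(a')\le U_w(a)$.*

*Proof.* *Upper bound.* If $w$ is admissible for $a'$, then (2) gives $S(a')\le a'(G\setminus w)$. If it is not, then $(1-T)S(a')\le(1-T)\,a'(G)\le a'(G\setminus w)$. Since $a'(G\setminus w)=a(G\setminus w)$, the bound follows.

*Lower bound.* Let $v$ attain the minimum (2) for $a'$. Since $a'\ge a^w$, we have $S(a')\ge a^w(G\setminus v)$. If $v$ meets $w$, this is a term of $L_w(a)$. Otherwise $a^w(v)=a'(v)$ while $a^w(G)\le a'(G)$, so $v$ is also admissible for $a^w$, and (2) gives $a^w(G\setminus v)\ge S(a^w)$. ∎

**The certification test.** We compare the two bounds at every window.

> **Algorithm 2: Certification**
>
> Return `True` if $U_w(u_l)\le L_w(u_y)$ for all $w\in\mathcal W$ and all $l\ne y$. Otherwise return `False`.

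The *printed test* [7, Algorithm 2] is the same with $S(u_y^w)$ in place of $L_w(u_y)$.

**Theorem 1.** *Let $T\in[0,1)$, let features be clipped to $[0,c_h]$, and let the windows have size (1). If Algorithm 2 returns `True` for $(\mathbf x,y)$, then $y$ has the largest score on every $\mathbf x'\in\mathcal A(\mathbf x)$. Algorithm 1 therefore outputs $y$ if ties go to $y$. If the tested inequalities are strict, it outputs $y$ under any tie-breaking rule.*

*The same holds for the printed test if $T=0$, or if $\mathrm{Detect}(u_y^w)\ne\varnothing$ for every $w$.*

*Proof.* Take $w$ from locality. For each $l\ne y$, Lemma 1 and the test give

$$S(u'_l)\le U_w(u_l)\le L_w(u_y)\le S(u'_y).$$

A strict test makes the middle inequality strict. Under either of the last two hypotheses, $S(u_y^w)$ is the evidence left after deleting a heaviest window of $u_y^w$. No window leaves less, so $L_w(u_y)=S(u_y^w)$ and the two tests coincide. ∎

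**Remark: the default setting in one line.** For $T=0$, even Lemma 1 can be skipped. Here $S(a)=\min_{v\in\mathcal W}a(G\setminus v)$, which is nondecreasing in $a$. Thus

$$S(u'_l)\ \le\ u'_l(G\setminus w)\ =\ u_l(G\setminus w)\ \le\ S(u_y^w)\ \le\ S(u'_y).$$

The four steps use the candidate $v=w$, locality, the printed test, and $u_y^w\le u'_y$.

## 5 Evaluation of the Hypotheses

Theorem 1 departs from the printed statement in two places. In this section, we show that neither departure can be avoided.

### 5.1 Positive Thresholds

**Adding true-class evidence can lower the true-class score.** A large value near the edge of the patch can trigger a mask that also deletes benign cells. The printed test overlooks this attack.

**Proposition 1.** *For every $T\in(0,1)$, with the default $c_h=\infty$, there are a convolutional extractor and a labeled image that pass the printed test with strict inequalities, although some patch makes Algorithm 1 output the wrong class.*

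*Proof.* Choose $n$ with $t:=n^2-4\ge4/T$, and put $K=t/(1-T)$. Use $n\times n$ images with pixels in $[0,1]$ and two channels, one for each of the classes $y$ and $l$. The extractor multiplies each channel by $K$, so $\mathtt r=\mathtt s=1$. Take $\mathtt p=2$. The windows are then $2\times2$, and a patch can write any values from $[0,K]$ into one window.

Let the clean image have $u_y\equiv1$ and $u_l\equiv(1-T)(t-1)/t$. For each $w$, the map $u_y^w$ has total $t$, and every window holds at most $4\le Tt$ of it. Hence $S(u_y^w)=t>t-1=U_w(u_l)$, and the printed test passes.

Now patch the window $w=\{1,2\}^2$.

- *Wrong class.* Write $T(t-1)/4$ in each cell of $w$. As $T/4\ge1/t$, this is at least the clean value, so $w$ is a heaviest window. It holds $T(t-1)$ out of a total of $t-1$. Nothing is masked, and $S(u'_l)=t-1$.
- *True class.* Write $K$ at $(2,2)$ and $0$ elsewhere in $w$. The total is $K+t$, and the window $\{2,3\}^2$ holds $K+3$. This exceeds $T(K+t)$ because $(1-T)K=t>Tt$. By (2), $S(u'_y)\le t-3$.

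Algorithm 1 therefore outputs $l$. ∎

**A small instance.** Let $T=1/2$ on a $4\times4$ grid with $2\times2$ windows, $u_y\equiv10$ and $u_l\equiv4$. The printed test accepts, since $96<120$. Consider the attack

$$u'_y=\begin{pmatrix}0&0&10&10\\0&100&10&10\\10&10&10&10\\10&10&10&10\end{pmatrix},\qquad
u'_l=\begin{pmatrix}11&11&4&4\\11&11&4&4\\4&4&4&4\\4&4&4&4\end{pmatrix}.$$

The central window of $u'_y$ holds $130$ out of $220$ and is masked, leaving $90$. The heaviest window of $u'_l$ holds $44$ out of $92$ and is kept. The wrong class wins by $92$ to $90$.

**The corrected bound is exact.** Against arbitrary corruption of a window, $L_w$ gives up no more than it must.

**Proposition 2.** *$L_w(a)$ is the minimum of $S(a')$ over all nonnegative maps $a'$ that agree with $a$ outside $w$.*

*Proof.* By Lemma 1, it suffices to bring the score down to each term of $L_w(a)$. The choice $a'=a^w$ gives $S(a^w)$. For a window $v$ meeting $w$, form $a'$ from $a^w$ by writing a value $K>a^w(G)/(1-T)$ in one cell of $v\cap w$. Then $a'(v)\ge K>T\,a'(G)$, so (2) gives $S(a')\le a'(G\setminus v)=a^w(G\setminus v)$. ∎

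### 5.2 Ties

The printed test accepts equality, and equality can produce a real tie. Take $T=0$, four cells, single-cell windows, $u_y\equiv3$ and $u_l\equiv2$. Both bounds equal $6$. Erasing the true-class evidence in one cell makes both scores $6$, so the output depends on the tie-breaking rule.

## 6 Discussion

### 6.1 Generalization to Related Guarantees

**Oversized masks.** Suppose the corruption lies in a set $R$ that fits inside several windows. Applying Lemma 1 to each of them gives

$$S(u'_l)\le\min_{w\in\mathcal W,\ w\supseteq R}\frac{u_l(G\setminus w)}{1-T}.$$

This is [7, Lemma 2], which is proved there by a second four-case argument.

**Other shapes and several patches.** Section 4 never uses the geometry of the windows. It applies to any family $\mathcal W$ for which locality holds. For example, if the defense and the test both range over unions of $k$ windows, Theorem 1 covers $k$ patches.

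### 6.2 Limitations and Future Work

Proposition 2 allows arbitrary feature values. A finite $c_h$, or knowledge of the extractor, may permit a better bound. Proposition 1 uses a constructed extractor, and we have not measured how often the two tests differ on trained networks. It concerns the printed pseudocode and does not affect any result of [7] obtained with $T=0$.

## 7 Related Work

### 7.1 Certificates from Small Receptive Fields

The defense, the window size, the bound $U_w$ and the plan of comparing two score bounds are all due to Xiang et al. [7]. Theirs is the only earlier proof of this certificate that we know. From memory, their public implementation [8] subtracts the heaviest overlapping window when the detector does not fire, which amounts to using $L_w$. We have not checked this against the repository, and we claim no priority for the added term.

Clipped BagNet [12] and De-randomized Smoothing [3] instead limit the contribution of each feature. The argument closest to ours is that of BagCert [5], where Metzen and Yatsura certify any monotone aggregator of binary scores by evaluating it on a worst-case score map. They leave PatchGuard's masking as future work. The last step of our $T=0$ chain is their monotonicity argument, which the minimum formula makes available. For $T>0$ the score is not monotone, as the proof of Proposition 1 shows.

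### 7.2 Certificates from Covering Masks

Minority Reports [4], PatchGuard++ [10] and PatchCleanser [9] rely on the fact that some mask removes all corruption. Our choice of the candidate $v=w$ uses the same idea. These defenses, and later ones such as PatchCURE [11], compare predictions across masks, so their theorems concern different decision rules. Writing a trimmed sum as a minimum over the discarded set is also familiar from least trimmed squares in robust statistics [6].

## 8 Conclusion

Robust masking computes a minimum over admissible masks, and both bounds in its certificate follow directly from that description. At $T=0$ this proves the PatchGuard theorem, up to ties, in one line. At positive thresholds the printed test is unsound, and the same description proves the theorem with the exact true-class bound in its place.

## Appendix A: Details of Locality

Consider one axis. For a fixed offset $o$, feature $i$ depends only on the pixel coordinates $o+i\mathtt s,\dots,o+i\mathtt s+\mathtt r-1$. A patch within the coordinates $q,\dots,q+\mathtt p-1$ can change this feature only if

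$$q-\mathtt r+1\le o+i\mathtt s\le q+\mathtt p-1.$$

This range contains $\mathtt p+\mathtt r-1$ integers, so the solutions $i$ form a run of at most $\lceil(\mathtt p+\mathtt r-1)/\mathtt s\rceil$ consecutive indices. Extend the run to that length inside the grid, or to the whole axis if the axis is shorter. Doing this on both axes gives a window that contains every changed cell of every class. Clipping acts cell by cell and preserves agreement outside this window.

The count is made separately on each axis, so it also covers rectangular patches and receptive fields. For stride-one pixel bands that wrap around the image, indices and windows are read cyclically. ∎
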